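# Sharp Bounds on Collocated Transients under Positive-Function Damping Certificates with Application to DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent decentralized certificate guarantees a damping ratio $\zeta=\cos\beta$ for all poles of a statically coupled linear network. Pole locations alone do not bound the overshoot. This paper shows that the certificate does, for collocated inputs and outputs and for subsystems of relative degree one with positive definite high-frequency gain. The impulse response is a positive mixture of Mittag-Leffler functions of order $\pi/(\pi-\beta)$. This gives the exact worst-case rebound after a pulse. It also gives the best constants relating the step response at time $t$ to the transfer function at $s=1/t$. If the subsystems have order at most $n\ge2$ and the step response converges, the worst ratio of its peak to its final value is $\zeta^{-2(n-1)}$, up to an explicit factor that depends only on $\zeta$. For SISO subsystems with possibly nonsymmetric coupling, the worst ratio is $\zeta^{-2(n-1)}\ln(e/\zeta)$, up to absolute constants. None of these constants depends on the number of subsystems. The results are applied to DC microgrids.

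**Keywords:** Overshoot, decentralized certification, positive function, Mittag-Leffler function, polarization, DC microgrid.

## 1 Introduction

A minimum damping ratio is usually specified in order to limit overshoot. It is enforced by placing the closed-loop poles in a sector [2]. Sun et al. [1] recently showed how to certify such a placement without sharing subsystem models: each owner checks that a rotated transfer function is positive, and the operator checks one matrix inequality. Their simulations show smaller overshoots after tuning, but their theorems concern only the poles. The usual link between damping and overshoot holds for a second-order system without zeros, whereas a network has many poles and zeros. It is therefore natural to ask how large the transients of a certified network can be.

Existing time-domain bounds do not settle this question. Comparisons of peak and RMS gains carry a factor proportional to the closed-loop order [3], which grows with the network. The grid code of [4] limits the nadir through additional gain and bandwidth conditions, for an averaged or a local approximation of the response. Bounds for positive real (PR) functions [5] hold in every order, but they must admit undamped oscillations. Bounds for sectorial semigroups [6] do use the damping angle. However, they need a state matrix whose numerical range lies in a sector, and we show that a certified system may have no such realization (Rem. 4).

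The question is relevant to DC microgrids (DCMGs). Protection devices react to the deepest voltage dip after a load step, whereas the droop design fixes only the final dip. An operator who issues a grid code needs to know how far apart the two can be.

This paper answers the question for collocated inputs and outputs, assuming that each subsystem has relative degree one with a positive definite high-frequency gain. A power mapping represents each certified response as a mixture of responses of Bode's ideal loop (Th. 1). This yields two optimal bounds that hold in every order (Th. 2). Our primary results concern the ratio of the peak of a convergent step response to its final value. This ratio is controlled by the largest order $n\ge2$ of a single subsystem, and each additional state can cost a factor $\zeta^{-2}$ (Th. 3). For SISO subsystems, Th. 4 determines the worst case in both $n$ and $\zeta$ up to absolute constants. Its logarithmic lower bound uses nonsymmetric coupling.

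Several ingredients are classical: the ideal loop [7], its rational approximation [8], the use of Mittag-Leffler functions in subordination [9], and the polarization of stable polynomials [10]. Estimating a step response from one real value of the transfer function is an old approximation in viscoelasticity [11]. Th. 2 gives its optimal error constants for certified systems.

*Notation.* For a square matrix $X$, $\operatorname{He}X=(X+X^{\mathsf H})/2$. The order of a rational matrix is its McMillan degree. Powers of $s$ take their principal values. The Mittag-Leffler functions are $E_{\mu,i}(z)=\sum_{k\ge0}z^k/\Gamma(\mu k+i)$.

## 2 Problem Formulation

We add a disturbance $w_0$ to the network of [1]:
$$
\eta_k=G_k(s)w_k,\quad k=1,\dots,N,\qquad w=-Y\eta+w_0. \tag{1}
$$
Here $G_k\in\mathbb R^{m\times m}(s)$ and $Y\in\mathbb R^{mN\times mN}$. Throughout, we assume that
$$
\lim_{s\to\infty}sG_k(s)=K_k\succ0,
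$$
as holds for ports with a shunt capacitor. Let $X_k=G_k^{-1}$ and $X=\operatorname{diag}\{X_1,\dots,X_N\}$. The transfer matrix from $w_0$ to $\eta$ is $H=(X+Y)^{-1}$.

For a real vector $x\ne0$, the *port function*
$$
Z(s)=x^\top H(s)x
$$
describes a disturbance and a measurement in the same direction. We denote its impulse response by $h(t)$ and its step response by $S(t)$. Note that $h(0)=\lim_{s\to\infty}sZ(s)>0$.

Fix $\beta\in(0,\pi/2)$ and set
$$
\zeta=\cos\beta,\qquad \theta=\frac\pi2-\beta,\qquad \mu=\frac{\pi}{\pi-\beta}\in(1,2).
$$
The target region $\mathcal D_{\rm SEC}(\beta)$ is the closed sector of half-angle $\beta$ around the negative real axis. Its complement is the union of the half-plane
$$
\Pi=\{s:\operatorname{Re}(e^{-j\theta}s)>0\}=\{s\neq0:-\beta<\arg s<\pi-\beta\}
$$
and its mirror image. We write $\operatorname{cl}\Pi$ for the closure of $\Pi$.

**Definition 1.** A real-rational matrix $G$ is *$\beta$-positive* if it is analytic in $\Pi$ and $\operatorname{He}(e^{j\theta}G(s))\succeq0$ there. System (1) is *$\beta$-certified* if every $G_k$ is $\beta$-positive and $\operatorname{He}(e^{-j\theta}Y)\succeq0$.

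This is the certificate of [1, Th. 1] for $\mathcal D_{\rm SEC}(\beta)$, since $K_k\succ0$ forces every compensation angle to equal $\theta$.

**Remark 1.** *(Positivity indices)* The loop-transformed certificate of [1] requires $\operatorname{He}(e^{-j\theta}X_k)\succeq y_kI$ on $\Pi$, and adds the indices $y_k$ to the network condition. Moving the real gain $(y_k/\sin\beta)I$ from $X_k$ to the $k$th diagonal block of $Y$ reduces it to Def. 1. This leaves $H$, the $K_k$, and the orders unchanged. All results below therefore cover that certificate.

**Problem 1.** *(Worst-case transients)* Determine the best bounds on $h$ and $S$ that hold for all $\beta$-certified systems, regardless of $N$.

**Remark 2.** *(Why poles and passivity do not suffice)* For $0<\varepsilon\le2$, the function $Z=(s+\varepsilon)/(s+1)^2$ is PR and has only real poles. Yet $S(1)\ge1/e$, while $S(\infty)=\varepsilon$ can be arbitrarily small.

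## 3 Transient Bounds for Certified Networks

### 3.1 Power Mapping and Mittag-Leffler Representation

We first pass positivity to the closed loop and to the inverse subsystems.

**Lemma 1.** *Let (1) be $\beta$-certified.*

a) *Every port function $Z$ is $\beta$-positive, and $1/Z$ maps $\Pi$ into $\Pi$.*

b) *If $G_k$ has order $n_k$, then $X_k(s)=K_k^{-1}s+F_k(s)$, where $F_k$ is proper, has order $n_k-m$, is analytic in $\Pi$, and satisfies $\operatorname{He}(e^{-j\theta}F_k)\succeq0$ there.*

*Proof:* For a complex $v\neq0$, the function $\operatorname{Re}(e^{j\theta}v^{\mathsf H}G_kv)$ is harmonic and nonnegative on $\Pi$. It is positive for large real $s$, and hence on all of $\Pi$. A matrix with positive definite Hermitian part has an inverse with the same property. Thus $e^{-j\theta}X_k$, $e^{-j\theta}(X+Y)$, and $e^{j\theta}H$ are analytic with positive definite Hermitian parts on $\Pi$. This proves a).

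Inversion preserves the McMillan degree, and the pole $K_k^{-1}s$ at infinity has degree $m$. This gives the order of $F_k$. Moreover,
$$
\operatorname{Re}(e^{-j\theta}v^{\mathsf H}F_k(s)v)\ge-(v^{\mathsf H}K_k^{-1}v)\operatorname{Re}(e^{-j\theta}s).
$$
The left side is harmonic, is bounded near infinity, and has a nonnegative lower limit at every point of $\partial\Pi$. The minimum principle proves b). $\square$

We use two standard facts [12]. For $i=1,2$ and $\lambda\ge0$, the function $t^{i-1}E_{\mu,i}(-\lambda t^\mu)$ has the Laplace transform $s^{\mu-i}/(s^\mu+\lambda)$. Also, for each $\mu_0\in(1,2)$,
$$
\sup\{(1+\xi)|E_{\mu,i}(-\xi)|:\ \xi\ge0,\ 1\le\mu\le\mu_0\}<\infty. \tag{2}
$$
To see the uniformity in $\mu$, invert the transform at $t=1$ along an arc of the unit circle and the rays $\arg s=\pm\varphi$, with $\pi/2<\varphi<\pi/\mu_0$. On this contour, $|s^\mu+\xi|$ is at least a fixed multiple of $1+\xi$.

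**Theorem 1.** *A scalar real-rational $Z$ with $\lim_{s\to\infty}sZ(s)=1$ is $\beta$-positive if and only if there is a probability measure $\rho$ on $[0,\infty)$ such that*
$$
Z(s)=\int\frac{s^{\mu-1}}{s^\mu+\lambda}\,d\rho(\lambda),\qquad|\arg s|<\pi-\beta. \tag{3}
$$
*In this case,*
$$
h(t)=\int E_{\mu,1}(-\lambda t^\mu)\,d\rho(\lambda),\qquad S(t)=\int tE_{\mu,2}(-\lambda t^\mu)\,d\rho(\lambda). \tag{4}
$$

*Proof:* Let $Z$ be $\beta$-positive. By Lem. 1 with $N=1$ and $Y=0$, we have $-(\pi-\beta)<\arg Z<\beta$ on $\Pi$. The mapping $\nu=s^\mu$ takes $\{|\arg s|<\pi-\beta\}$ conformally onto $\mathbb C\setminus(-\infty,0]$. Define $f(\nu)=s^{1-\mu}Z(s)$, which is positive for $\nu>0$.

On the sector $0<\arg s<\pi-\beta$, the function
$$
\arg f=\arg Z(s)-(\mu-1)\arg s
$$
is bounded and harmonic. It vanishes on the positive axis. Since $(\mu-1)(\pi-\beta)=\beta$, its limit values on the other edge lie in $[-\pi,0]$. By the maximum principle for bounded harmonic functions, $\operatorname{Im}f(\nu)\le0$ for $\operatorname{Im}\nu>0$.

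A function that is analytic off $(-\infty,0]$, nonnegative on $(0,\infty)$, and has this sign property is a Stieltjes function [13, Ch. 7]. That is, $f(\nu)=c+\int(\nu+\lambda)^{-1}d\rho(\lambda)$, with $c\ge0$ and a positive measure $\rho$ on $[0,\infty)$. As $\nu f(\nu)\to1$ for $\nu\to\infty$, we have $c=0$, and $\rho$ has mass one. This is (3).

Conversely, the integrand of (3) equals $(s+\lambda s^{1-\mu})^{-1}$. For $s\in\Pi$, we have $|\arg s^{1-\mu}|<\beta$, so $s+\lambda s^{1-\mu}\in\Pi$. Hence $\operatorname{Re}(e^{j\theta}Z)\ge0$ on $\Pi$.

Finally, (4) follows from (2), Fubini's theorem, and the uniqueness of Laplace transforms. $\square$

The integrand of (3) is the transform of the step error of Bode's ideal loop $\lambda/s^\mu$. It is irrational for $\lambda>0$. To prove optimality, we must approximate it without leaving the certified class.

**Lemma 2.** a) *If $Z_i$ and $Z$ have the form (3) and $Z_i(\sigma)\to Z(\sigma)$ for all $\sigma>0$, then the responses (4) converge for each $t>0$.*

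b) *There are $\beta$-positive rational functions $Z_i$, each with high-frequency gain one, that converge to $s^{\mu-1}/(s^\mu+1)$ on $(0,\infty)$.*

*Proof:* a) Every vague limit point of the measures $\rho_i$ has the same Stieltjes transform as $\rho$, and thus equals $\rho$. By (2), the integrands of (4) are continuous in $\lambda$ and vanish at infinity. The claim follows.

b) For $0<\delta<\mu-1$ and $\varepsilon>0$, consider the product of [8],
$$
W(s)=c\prod_{|k|\le L}\frac{s+e^{(k+\delta)\varepsilon}}{s+e^{k\varepsilon}},
$$
with $c>0$ chosen so that $W(1)=1$. For $\varphi=\arg s\in[0,\pi-\beta]$,
$$
-\arg W(s)=\sum_{|k|\le L}\int_{k\varepsilon}^{(k+\delta)\varepsilon}p(\tau-\ln|s|)\,d\tau,\qquad p(\tau)=\frac{\sin\varphi}{2\cosh\tau+2\cos\varphi}.
$$
The function $p$ is nonnegative, has integral $\varphi$, and has total variation $\tan(\varphi/2)\le\cot(\beta/2)$. Hence, the sum over all $k\in\mathbb Z$ differs from $\delta\varphi$ by at most $\varepsilon\cot(\beta/2)$, and truncation only decreases it.

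Choose $\varepsilon$ so that $\delta(\pi-\beta)+\varepsilon\cot(\beta/2)<\beta$. By conjugate symmetry, $|\arg W|<\beta$ on $\Pi$, so $1/(s+W)$ is $\beta$-positive. Now let $L\to\infty$, $\varepsilon\to0$, and $\delta\to\mu-1$ along a diagonal sequence. Then $\arg W\to(1-\mu)\arg s$ locally uniformly. Since $W(1)=1$, it follows that $W\to s^{1-\mu}$. $\square$

### 3.2 Main Results

Define
$$
M=-\inf_{\xi\ge0}E_{\mu,1}(-\xi),\quad c_-=\inf_{\xi\ge0}(1+\xi)E_{\mu,2}(-\xi),\quad c_+=\sup_{\xi\ge0}(1+\xi)E_{\mu,2}(-\xi),
$$
and $\bar c=\max\{c_+,-c_-\}$. These constants are finite by (2) and depend only on $\beta$. Table 1 lists some values.

**Theorem 2.** *For every port function of a $\beta$-certified system and every $t>0$,*
$$
h(t)\ge-Mh(0),\qquad c_-Z(1/t)\le S(t)\le c_+Z(1/t). \tag{5}
$$
*If the subsystem order is unrestricted, none of the three constants can be improved, even for $N=m=1$ and $Y=0$.*

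*Proof:* By Lem. 1, Th. 1 applies to $Z/h(0)$. At $s=1/t$, the integrand of (3) equals $t/(1+\lambda t^\mu)$. Comparing the integrands of (3) and (4) gives (5).

For the sequence in Lem. 2b), and with $\xi=t^\mu$, Lem. 2a) gives
$$
h_i(t)\to E_{\mu,1}(-\xi),\qquad S_i(t)/Z_i(1/t)\to(1+\xi)E_{\mu,2}(-\xi).
$$
Since $t>0$ is arbitrary, the constants are optimal. $\square$

**Remark 3.** *(Role of the damping angle)* The constant $M$ is the overshoot of the ideal loop. It is the counterpart, for certified networks, of the second-order value $e^{-\pi\cot\beta}$. PR alone gives no finite $c_\pm$, since $S(1)/Z(1)=(1+\omega^2)\sin\omega/\omega$ for $Z=s/(s^2+\omega^2)$.

To compare the peak with the final value, we must compare $Z(\sigma)$ with $Z(0)$. The next lemma is the key step. It shows that a function of order $d$ can decrease along the positive axis by no more than $d$ first-order sections can.

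**Lemma 3.** *Let $F=a/b$ be proper and real-rational, where $a=\sum a_ks^k$ and $b=\sum b_ks^k$ are coprime and $b$ is monic of degree $d$. Suppose that $F$ is analytic in $\Pi$ with values in $\operatorname{cl}\Pi$. Then $F(0)$ is finite, and:*

a) *$F(\sigma)\ge\zeta^{2d}F(\sigma')\ge0$ for $0\le\sigma'\le\sigma$.*

b) *$b_k>0$ and $a_k\ge\zeta^{2k}F(0)\,b_k$ for $0\le k\le d$.*

*Proof:* (i) Let $\phi$ be a real-rational function of degree at most one, not necessarily proper, that is analytic in $\Pi$ with values in $\operatorname{cl}\Pi$. We claim that
$$
\phi(\sigma)\ge\zeta^2\phi(\sigma'),\qquad0<\sigma'\le\sigma. \tag{6}
$$
On $(0,\infty)$, $\phi$ is nonnegative and monotone, so only the decreasing case needs proof. In that case, $\phi=c+r/(s+p)$ with $r>0$ and $c,p\ge0$. With $\nu=e^{-j\theta}(s+p)$,
$$
\operatorname{Re}(e^{-j\theta}\phi)=c\sin\beta+r\operatorname{Re}(e^{-2j\theta}/\nu),
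$$
and $\nu$ ranges over $\operatorname{Re}\nu>p\sin\beta$. For $p=0$, this expression is unbounded below, so $p>0$. Then $1/\nu$ fills the open disk whose center and radius both equal $1/(2p\sin\beta)$. As $1-\cos2\theta=2\zeta^2$,
$$
\inf_\Pi\operatorname{Re}(e^{-j\theta}\phi)=c\sin\beta-\frac{r\zeta^2}{p\sin\beta}=\frac{\phi(\infty)-\zeta^2\phi(0)}{\sin\beta}. \tag{7}
$$
This infimum is nonnegative, which proves (6).

(ii) Let $\mathcal A$ and $\mathcal B$ be the symmetric multi-affine polynomials in $d$ variables with $\mathcal A(s,\dots,s)=a(s)$ and $\mathcal B(s,\dots,s)=b(s)$. We use the Grace–Walsh–Szegő theorem [10]: each value that a symmetric multi-affine polynomial takes with all variables in an open half-plane is also taken at some $(s,\dots,s)$ with $s$ in that half-plane.

For each $y\in\Pi$, neither $b$ nor $a+yb$ vanishes in $\Pi$. Hence, neither $\mathcal B$ nor $\mathcal A+y\mathcal B$ vanishes in $\Pi^d$. Thus $\mathcal F=\mathcal A/\mathcal B$ maps $\Pi^d$ into $\operatorname{cl}\Pi$.

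If all variables but one are fixed at positive values, (i) applies to the remaining one. Raising $k$ variables from $\sigma'>0$ to $\sigma$, one at a time, gives
$$
\mathcal F(\underbrace{\sigma,\dots,\sigma}_{k},\sigma',\dots,\sigma')\ge\zeta^{2k}F(\sigma'). \tag{8}
$$

(iii) Taking $k=d$ gives a) for $\sigma'>0$. Hence, $F$ stays bounded as $\sigma'\to0$, and a) extends to $\sigma'=0$. The roots of $b$ therefore lie in $\mathcal D_{\rm SEC}(\beta)\setminus\{0\}$, so all $b_k$ are positive. Letting $\sigma'\to0$ and then $\sigma\to\infty$ in (8) gives $a_k/b_k\ge\zeta^{2k}F(0)$. $\square$

Nonsymmetric matrices are handled by a standard inequality for sectorial forms.

**Lemma 4.** *If $B$ is real and $\operatorname{He}(e^{-j\theta}B)\succeq0$, then $\operatorname{He}B\succeq0$, and all real $u,v$ satisfy*
$$
|u^\top Bv|\le\zeta^{-1}(u^\top Bu)^{1/2}(v^\top Bv)^{1/2}.
$$

*Proof:* Let $J$ be the skew-symmetric part of $B$. Testing the hypothesis on $u+j\tau v$, $\tau\in\mathbb R$, gives
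$$
\sin\beta\,(u^\top Bu+\tau^2v^\top Bv)+2\tau\zeta\,u^\top Jv\ge0.
$$
Hence $|u|_B=(u^\top Bu)^{1/2}$ is a seminorm, and $|u^\top Jv|\le\tan\beta\,|u|_B|v|_B$. Write $v=cu+v'$ with $u^\top(\operatorname{He}B)v'=0$. Then
$$
|u^\top Bv|\le|u|_B\big(|cu|_B+\tan\beta\,|v'|_B\big)\le\zeta^{-1}|u|_B|v|_B.\qquad\square
$$

Set $\kappa_n=\zeta^{-2(n-1)}$. If $Z(0)$ is finite, all poles of $Z$ lie in the open left half-plane, and $S(\infty)=Z(0)$.

**Theorem 3.** *Let $n\ge2$. Let $Z$ be a port function of a $\beta$-certified system whose subsystems have order at most $n$, and let $Z(0)$ be finite. Then*
$$
\sup_{\sigma>0}Z(\sigma)\le\kappa_nZ(0),\qquad\sup_{t>0}|S(t)|\le\bar c\,\kappa_nZ(0). \tag{9}
$$
*The first constant is optimal, and the second cannot be replaced by any number below $\kappa_n$. Both statements hold already for $N=m=1$ and $Y=0$.*

*Proof:* (i) *Upper bounds.* Let $0<\sigma'\le\sigma$, $u=H(\sigma)x$, and $v=H(\sigma')x$. Then
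$$
Z(\sigma)=u^\top(X(\sigma)+Y)u,\qquad Z(\sigma')=v^\top(X(\sigma')+Y)v.
$$
Since $Z(\sigma)=u^\top x$, we also have
$$
Z(\sigma)=\sum_ku_k^\top X_k(\sigma')v_k+u^\top Yv. \tag{10}
$$
By Lem. 1b), Lem. 3 applies to $u_k^\top F_ku_k$ with $d\le n-m$. The term $K_k^{-1}\sigma$ increases with $\sigma$. Hence,
$$
u_k^\top X_k(\sigma')u_k\le\zeta^{-2(n-m)}u_k^\top X_k(\sigma)u_k.
$$
For $m\ge2$, we apply Lem. 4 to $X_k(\sigma')$ and use $\zeta^{-1-(n-m)}\le\kappa_n^{1/2}$. For $m=1$, $X_k(\sigma')$ is a positive scalar, so the factor $\zeta^{-1}$ is not needed. In both cases,
$$
|u_k^\top X_k(\sigma')v_k|\le\kappa_n^{1/2}\big(u_k^\top X_k(\sigma)u_k\big)^{1/2}\big(v_k^\top X_k(\sigma')v_k\big)^{1/2}.
$$
Lem. 4 gives the corresponding bound for $u^\top Yv$, because $\zeta^{-1}\le\kappa_n^{1/2}$. The Cauchy–Schwarz inequality in (10) now yields $Z(\sigma)\le(\kappa_nZ(\sigma)Z(\sigma'))^{1/2}$. Letting $\sigma'\to0$ gives the first bound, and Th. 2 gives the second.

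(ii) *Optimality.* Fix $1<q<\zeta^{-2}$ and let $\phi(s)=(s+q)/(s+1)$. By (7), $\phi(\Pi)$ lies in a compact subset of $\Pi$. Also, $\operatorname{Im}\phi\le0$ for $\operatorname{Im}s\ge0$. By conjugate symmetry, $|\arg\phi|\le\beta'$ on $\Pi$ for some $\beta'<\beta$. Define
$$
V_\varepsilon(s)=\prod_{i=1}^{n-1}\phi(s/\varepsilon^i). \tag{11}
$$
The argument of $\phi(s)$ tends to zero as $|s|\to0$ or $|s|\to\infty$. Hence, for small $\varepsilon$ and each $s\in\Pi$, at most one factor has an argument of modulus above $(\beta-\beta')/n$. Thus $|\arg V_\varepsilon|<\beta$ on $\Pi$.

It follows that $Z_\varepsilon=1/(s+V_\varepsilon)$ is $\beta$-positive. It has order at most $n$, and $Z_\varepsilon(0)=q^{-(n-1)}$. As $\varepsilon\to0$, we have $Z_\varepsilon(\sigma)\to1/(\sigma+1)$ for each $\sigma>0$. By Lem. 2a), the step responses tend to $1-e^{-t}$. Taking $\sigma$ small, $t$ large, and $q$ close to $\zeta^{-2}$ proves both claims. $\square$

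**Remark 4.** *(No sectorial realization)* Suppose that $Z=x^\top(sI+B)^{-1}x$, where $B$ is real and its numerical range lies in $|\arg z|\le\beta'$, with $0<\beta'<\pi/2$. This is a $\beta'$-certified network of integrators, so Th. 3 with $n=2$ gives $Z(\sigma)\le Z(0)/\cos^2\beta'$. For any $\beta$ and $\beta'$, the functions $Z_\varepsilon$ violate this inequality when $n$ is large and $\varepsilon$ is small. Hence, the semigroup bounds of [6] do not cover the certified class, even if the sector is widened.

### 3.3 Joint Dependence on Order and Damping

The factor $\bar c$ in (9) grows without bound as $\zeta\to0$. We now close this gap for SISO subsystems. Let $P_n(\zeta)$ be the supremum of $|S(t)|/Z(0)$ over all $t>0$, all $\beta$-certified systems with $m=1$ and subsystem orders at most $n$, and all port functions with finite $Z(0)$. We first extend Lem. 3 to the imaginary axis.

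**Lemma 5.** *Under the assumptions of Lem. 3, if $\zeta\le1/10$, then*
$$
\operatorname{Re}(e^{-j\theta}F(j\omega))\ge\zeta^{2d}F(0)/30\qquad\text{for all }\omega>0.
$$

*Proof:* The case $F(0)=0$ is trivial. By scaling, assume $F(0)=1$ and $\omega=1$. Put $\delta=\zeta^{2d}$, $A=F(1)/\delta\ge1$, and $U=\operatorname{Re}(e^{-j\theta}F)$.

Harnack's inequality bounds $|\ln(U(s_1)/U(s_2))|$ by the distance from $s_1$ to $s_2$ in the hyperbolic metric $|ds|/\operatorname{dist}(s,\partial\Pi)$. The distances from $e^{j\theta}$ to $j$ and to $1$ are $\ln\cot(\theta/2)$ and $\frac12\ln\frac{1+\zeta}{1-\zeta}$. Along the ray through $e^{j\theta}$, the metric is $|ds|/|s|$. Therefore, for $R\ge1$,
$$
U(j)\ge(1-\zeta)\tan(\theta/2)F(1)\ge\tfrac13A\zeta\delta,\qquad F(1/R)\le\tfrac{11}9RA\delta. \tag{12}
$$
This proves the claim if $A\zeta\ge1/10$.

Suppose that $A\zeta<1/10$, and set $R=1/(4A\zeta^2)\in[25,\zeta^{-2}]$. Let $\tilde a(z)=z^da(1/z)$ and $\tilde b(z)=z^db(1/z)$. By Lem. 3b), both have positive coefficients, and
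$$
\delta\,\tilde b(\zeta^{-2})\le\tilde a(1)=A\delta\,\tilde b(1).
$$
Since $\tilde b$ is convex on $[0,\infty)$ and $\tilde b(0)=1$,
$$
\tilde b(\tau)-1\le\tau\zeta^2A\,\tilde b(1),\qquad0\le\tau\le\zeta^{-2}.
$$
Taking $\tau=1$ gives $\tilde b(1)\le2$. Taking $\tau=R$ then gives $\tilde b(R)\le3/2$. Hence $|\tilde b|\ge1/2$ on $|z|\le R$. On this disk, $f(z)=F(1/z)$ is analytic, and (12) gives
$$
|f(z)|\le2\tilde a(R)\le3F(1/R)\le4RA\delta.
$$
The Taylor coefficients of $f$ are real and satisfy $|f_k|\le4A\delta R^{1-k}$. Also, $f_0=a_d\ge\delta$. Consequently,
$$
U(j)=\operatorname{Re}(e^{-j\theta}f(-j))\ge f_0\cos\theta-\zeta|f_1|-\frac{4A\delta}{R-1}\ge(0.99-0.4-0.17)\,\delta.\qquad\square
$$

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $0<\zeta<1$,*
$$
c\,\zeta^{-2(n-1)}\ln(e/\zeta)\le P_n(\zeta)\le C\,\zeta^{-2(n-1)}\ln(e/\zeta).
$$

*Proof:* For any fixed $\zeta_0>0$, Th. 3 and (2) prove the claim on $\zeta\ge\zeta_0$. We may thus assume that $\zeta$ is small, and in particular that $\zeta\le1/10$.

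(i) *A bound on the frequency response.* Let $\omega>0$, $u=H(j\omega)x$, and
$$
\mathcal E=\sum_kF_k(0)|u_k|^2+\zeta^{-2}u^{\mathsf H}(\operatorname{He}Y)u.
$$
With $v=H(\sigma')x$, we have $\overline{Z(j\omega)}=u^{\mathsf H}(X(\sigma')+Y)v$. Apply Lem. 4 to $Y$ and the Cauchy–Schwarz inequality to the sum, separately for the real and imaginary parts of $u$. Since $X_k(\sigma')\to F_k(0)$ as $\sigma'\to0$, this gives
$$
|Z(j\omega)|^2\le\mathcal E\,Z(0).
$$

We also have $\overline{Z(j\omega)}=u^{\mathsf H}(X(j\omega)+Y)u$. The integrand of (3) has a nonnegative real part at $s=j\omega$. Applied to $G_k/K_k$, this shows that $\operatorname{Re}X_k(j\omega)\ge0$. By Lem. 5, $\operatorname{Re}(e^{-j\theta}X_k(j\omega))\ge F_k(0)/(30\kappa_n)$. Using the network condition and $\zeta^{-2}\le\kappa_n$, we obtain
$$
2|Z(j\omega)|\ge\operatorname{Re}\big((1+e^{-j\theta})\overline{Z(j\omega)}\big)\ge\frac{\mathcal E}{30\kappa_n}.
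$$
Hence $|Z(j\omega)|\le60\kappa_nZ(0)$. By symmetry and the maximum principle, this bound holds for $\operatorname{Re}s\ge0$.

(ii) *Upper bound.* The function $1/Z$ maps $\Pi$ into itself, and the hyperbolic metric dominates $|ds|/|s|$. By the Schwarz–Pick lemma, $\ln|Z|$ is therefore 1-Lipschitz in that metric. The circular arc from $j\omega$ to $\omega e^{j(\pi+\theta)/2}$ has hyperbolic length
$$
\ln\frac{\cot(\theta/4)}{\cot(\theta/2)}\le\ln3.
$$
Thus $|Z(s)|\le180\kappa_nZ(0)$ for $|\arg s|\le(\pi+\theta)/2$. Invert $Z(s)/s$ along the two edges of this sector, joined by its arc of radius $1/t$. This gives
$$
|S(t)|\le180\kappa_nZ(0)\Big(e+\frac1\pi\int_1^\infty e^{-\tau\sin(\theta/2)}\frac{d\tau}\tau\Big).
$$
Since $\sin(\theta/2)\ge\zeta/2$, the bracket is $O(\ln(e/\zeta))$.

(iii) *Lower bound.* Let $L=\lfloor\zeta^{-2}\rfloor$ and take the Fejér polynomial
$$
Q(z)=\frac1{16}\sum_{l=1}^{L-2}\frac{z^{L-l}-z^{L+l}}{l}.
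$$
The partial sums of $\sum_l\sin(l\varphi)/l$ are bounded in modulus by $2$ [14]. Hence, the polynomial $Q(z)/z^2$ has modulus at most $1/4$ on the closed unit disk. There, the function
$$
\psi(z)=\frac12+\frac{Q(z)/z^2}{1+Q(z)/z}
$$
is analytic with $|\psi|\le5/6$, and
$$
\frac1z+\frac12-\psi(z)=\frac1{z+Q(z)}. \tag{13}
$$
By the discrete-time bounded real lemma [15], a real-rational function bounded by one on the disk can be written as
$$
\psi(z)=T_{11}+zT_{12}(I-zT_{22})^{-1}T_{21},
$$
where $T$ is a real square matrix with $\|T\|\le1$.

Put $r=\sin\beta$. With $V_\varepsilon$ from (11), choose
$$
Y=I-rT,\qquad G_1=\frac1{s+rV_\varepsilon/2},\qquad G_k=\frac1s\quad(k\ge2).
$$
This system is $\beta$-certified, because $\operatorname{He}(e^{-j\theta}Y)\succeq r(1-\|T\|)I$. Let $x$ be the first unit vector and $z=r/(s+1)$. A Schur complement gives
$$
\frac1{rZ_\varepsilon(s)}=\frac1z+\frac{V_\varepsilon(s)}2-\psi(z).
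$$
Since $1/r>\psi(r)$, we have $0<rZ_\varepsilon(0)\le2q^{-(n-1)}$. As $\varepsilon\to0$, (13) shows that $rZ_\varepsilon\to z+Q(z)$ for $s>0$. The limit belongs to the certified system with $V_\varepsilon$ replaced by $1$, so the step responses converge by Lem. 2a).

At time $t=L$, the step response of $z^k$ equals $r^k\Pr\{\chi\ge k\}$, where $\chi$ is a Poisson variable with mean $L$. The step response of $z^{L-l}-z^{L+l}$ is therefore at least $r^L\Pr\{|\chi-L|<l\}\ge0$. Here $r^L\ge(1-\zeta^2)^{1/(2\zeta^2)}\ge1/2$. By Chebyshev's inequality, the probability is at least $3/4$ for $l\ge2\sqrt L$. Letting $\varepsilon\to0$ and then $q\to\zeta^{-2}$ gives
$$
P_n(\zeta)\ge\frac{3\kappa_n}{256}\sum_{2\sqrt L\le l\le L-2}\frac1l.
$$
The sum equals $\ln(1/\zeta)+O(1)$, which completes the proof. $\square$

**Remark 5.** *(Scope of optimality)* (i) The example in the last step has a nonsymmetric $Y$. For symmetric $Y$, our results place the worst ratio between $\kappa_n$ and $\kappa_n\min\{\bar c,\,C\ln(e/\zeta)\}$. (ii) If a decay rate or a frequency limit is certified as well, all the transient bounds remain valid. We do not claim that they remain optimal.

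## 4 Application to DC Microgrids

In the linearized DCMG of [1], $m=1$, $Y=Y^\top$ is the conductance matrix, and $H$ is the impedance matrix. Let $\mathbf S(t)$ be the step response of $H$. Its entry $\mathbf S_{kl}(t)$ is the voltage dip at node $k$ per unit step of the load current at node $l$. Symmetry extends Th. 2 to the case $k\neq l$.

**Corollary 1.** *Let the DCMG satisfy the grid code of [1] for $\mathcal D_{\rm SEC}(\beta)$. Then*
$$
c_-H(1/t)\preceq\mathbf S(t)\preceq c_+H(1/t),\qquad t>0. \tag{14}
$$
*If $g_k\le\inf_{\sigma>0}X_k(\sigma)$ for all $k$ and $\Lambda=Y+\operatorname{diag}\{g_k\}\succ0$, then*
$$
\sup_{t>0}|\mathbf S_{kl}(t)|\le\bar c\,\sqrt{(\Lambda^{-1})_{kk}(\Lambda^{-1})_{ll}}. \tag{15}
$$

*Proof:* By Rem. 1, (5) holds for every real $x$. Since the matrices are symmetric, this is (14). Moreover, $0\prec H(1/t)\preceq\Lambda^{-1}$. Hence $\|\Lambda^{1/2}\mathbf S(t)\Lambda^{1/2}\|\le\bar c$, which implies (15). $\square$

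The matrix $H(1/t)$ describes the resistive circuit in which device $k$ is replaced by the conductance $X_k(1/t)$. Thus, (14) encloses the transient by static computations. The choice $g_k=y_k/\sin\beta$ always meets the first requirement of (15), so the operator can test $\Lambda\succ0$ from the positivity indices alone. An owner can tighten the bound by reporting the single number $\inf_\sigma X_k(\sigma)$.

## 5 Case Study

Table 1 gives approximate values of the constants, evaluated numerically from the series and the asymptotics of $E_{\mu,i}$. They are not used in any proof.

**Table 1.** Constants of Ths. 2 and 3.

| $\beta$ | $\zeta$ | $\mu$ | $e^{-\pi\cot\beta}$ | $M$ | $c_-$ | $c_+$ | $\zeta^{-2}$ |
|---|---|---|---|---|---|---|---|
| $\pi/4$ | 0.71 | $4/3$ | 0.04 | 0.16 | 0.74 | 1.49 | 2 |
| $\pi/3$ | 0.50 | $3/2$ | 0.16 | 0.30 | 0.41 | 1.62 | 4 |
| $5\pi/12$ | 0.26 | $12/7$ | 0.43 | 0.54 | −0.75 | 1.85 | 14.9 |

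At these angles, Th. 3 determines the worst peak ratio within a factor of two for every $n\ge2$. Where $c_->0$, a load step never raises the voltage at its own node above the initial value.

The 39-node DCMG of [1] is certified with $\beta=5\pi/12$. In its linearization, the voltage rebound at any node after an impulsive load at that node is therefore below $55\%$ of the initial dip.

Consider also its tuned buck storage converter in isolation. The parameters in [1] give
$$
G(s)=\frac{460s+5075}{s^2+300s+7250}.
$$
Both poles, $-26.5$ and $-273.5$, are real. Nevertheless, the step response peaks at $1.42\ \Omega$, about twice its final value of $0.70\ \Omega$. Here $\inf_{\sigma>0}1/G(\sigma)\approx0.881\ \mathrm S$, so (15) bounds the peak by about $2.10\ \Omega$ from this one number.

## 6 Conclusion

For subsystems of relative degree one with positive definite high-frequency gain, the positive-function certificate of damping controls the collocated transients as well as the poles. The optimal bounds that hold in every order are those of Bode's ideal loop. The ratio of the peak to a finite final value is bounded independently of the network size, but its worst case grows by the factor $\zeta^{-2}$ per subsystem state. For SISO subsystems of order at most $n\ge2$ with possibly nonsymmetric coupling, this worst case has order $\zeta^{-2(n-1)}\ln(e/\zeta)$. A grid code that admits controllers of arbitrary order thus needs a further condition to limit the peak, such as the lower bound on $X_k(\sigma)$ in Cor. 1.

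Future work may determine the optimal constants for intersections of regions, and whether the logarithm is needed for resistive networks.
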